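\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OU}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Classification of the Scaling Limits of Smooth Neural Networks with Gaussian Xavier Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic gradient descent for smooth neural networks of arbitrary architecture, with squared loss on a fixed finite dataset, Gaussian initialization and a vanishing learning rate. The only structural hypothesis is a form of the Xavier normalization: at initialization, the output and its first four derivatives in the parameters have second moments bounded in the size of the network. Along subsequences, and up to a positive explosion time, training converges in distribution to the gradient flow for a limiting model with countably many parameters. These start as independent Gaussians whose variances are reciprocals of integers. Every model in an explicit Sobolev space occurs, and affine models give the neural tangent kernel limit. No subsequence is needed if the untrained network, evaluated at correlated copies of its initialization, converges in distribution. The explosion time cannot be removed in general. We prove that it is infinite for a class of fixed-depth networks which includes bottleneck networks and transformers with finitely many heads and $1/\sqrt N$ attention scores. In this class the limiting kernel can be random and can move during training. Under conditions on the last layer and the inputs, the limit nevertheless converges exponentially fast to zero loss.
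\end{abstract}

\section{Introduction}

Let $g^N(x;\theta)$ be a neural network of any architecture, with parameters $\theta\in\R^{P_N}$, where $N$ measures its size. Fix a dataset $(x^{(j)},y_j)_{j=1}^M$ and write
\[
g^N_j(\theta)=g^N(x^{(j)};\theta),\qquad g^N=(g^N_1,\dots,g^N_M),\qquad Y=(y_1,\dots,y_M).
\]
The basic example is the network studied by Sirignano and Spiliopoulos \cite{SS},
\begin{equation}\label{single}
g^N(x;\theta)=\frac1{\sqrt N}\sum_{i=1}^N C^i\sigma(W^i\cdot x).
\end{equation}
As in \cite{SS}, the Xavier initialization \cite{GB} is written with parameters of order one and explicit factors $N^{-1/2}$.

Given a probability vector $\pi=(\pi_1,\dots,\pi_M)$, the objective is
\[
\mathcal L^N(\theta)=\frac12\sum_{j=1}^M\pi_j\big(y_j-g^N_j(\theta)\big)^2 .
\]
Test inputs can be included by giving them weight $\pi_j=0$. Stochastic gradient descent (SGD) with learning rate $\eta=\eta_N>0$ is the recursion
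\begin{equation}\label{SGD}
\theta_{k+1}=\theta_k+\eta\,\big(y_{j_k}-g^N_{j_k}(\theta_k)\big)\nabla g^N_{j_k}(\theta_k).
\end{equation}
We put $\theta(t)=\theta_{\lfloor t/\eta\rfloor}$ and $h^N_t=g^N(\theta(t))$. For a vector, matrix or tensor, $|\cdot|$ is the square root of the sum of the squares of the entries. The following assumption is in force throughout.

\begin{assumption}\label{A}\leavevmode
\begin{itemize}
\item Each $g^N$ is a $C^\infty$ function of $\theta$, and $\theta_0$ is a standard Gaussian vector.
\item $\sup_N\E|\nabla^kg^N(\theta_0)|^2<\infty$ for $k=0,1,2,3,4$.
\item The indices $j_k$ are i.i.d.\ with law $\pi$ and are independent of $\theta_0$.
\item $M$, $Y$ and $\pi$ are fixed, and $\eta_N\to0$ at an arbitrary rate.
\end{itemize}
\end{assumption}

For $k=0,1$ the moment bound expresses the aim of \cite{GB}, which is to keep outputs and gradients from blowing up at initialization. We ask the same of three more derivatives. Nothing is assumed about the network after training has begun.

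\subsection{Main Results}

For the network \eqref{single}, it is proved in \cite{SS} that $h^N$ converges to a linear ODE with a Gaussian initial condition. That paper points out that even the existence of a limit is in doubt beforehand, because training destroys the independence of the parameters. We take up the questions that this raises for a general architecture.
\begin{itemize}
\item Which equations can arise as limits of training under the Xavier normalization?
\item If the untrained network has a limit, must the trained network have one?
\item When the limit equation is not linear, can it still be shown to reach a global minimum?
\end{itemize}

We first describe the limit objects. Let $q=(q_i)_{i\in I}$, $I\subset\mathbb N$, be a family of positive integers, and define on $\R^I$
\[
\nu=\bigotimes_{i\in I}\mathrm{Normal}(0,1/q_i),\qquad \OU=\sum_{i\in I}\big(q_iu_i\partial_i-\partial_i^2\big).
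\]
A \emph{polynomial} on $\R^I$ always depends on finitely many coordinates. The products of Hermite polynomials $\prod_i\mathrm{He}_{\alpha_i}(\sqrt{q_i}\,u_i)$ form an orthogonal basis of $L^2(\nu)$, and they are eigenfunctions of $\OU$ with eigenvalues $\sum_iq_i\alpha_i$. Let $J_n$ be the projection onto the eigenvalue $n$, let $\norm{\cdot}$ be the $L^2$ norm, and set
\[
\norm f_{[s]}^2=\sum_{n\ge0}(1+n)^s\norm{J_nf}^2,\qquad V[f]=1+|f|^2+|\nabla f|^2+|\OU f|^2 .
\]
The operators $\nabla$, $\nabla^2$ and $\OU$ extend by continuity from polynomials to all $f$ with $\norm f_{[2]}<\infty$. We use the same notation on $\R^{P_N}$, with all $q_i=1$. There $\OU=\theta\cdot\nabla-\Delta$, and the moment bound in Assumption \ref{A} is equivalent to $\sup_N\norm{g^N}_{[4]}<\infty$. Any sequence of smooth functions on $\R^{P_N}$ with this property will be called \emph{normalized}.

\begin{definition}\label{conv}
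A \emph{limit model} is a pair $(F,q)$ with $F:\R^I\to\R^M$ and $\norm F_{[4]}<\infty$. \emph{Gaussian coordinates} of degrees $q$ are polynomials $U^N=(U^N_i)_{i\in I}$ on $\R^{P_N}$ such that, for all $i,l\in I$,
\begin{equation}\label{coord}
\OU U^N_i=q_iU^N_i,\qquad \norm{\nabla U^N_i\cdot\nabla U^N_l-\delta_{il}}\to0 .
\end{equation}
Given such coordinates, we write $f^N\to f$ if for each $\epsilon>0$ there is a polynomial $p$ with
\begin{equation}\label{approx}
\norm{f-p}<\epsilon,\qquad \limsup_{N\to\infty}\norm{f^N-p(U^N)}<\epsilon .
\end{equation}
We say that $g^N$ \emph{converges to} $(F,q)$ if $g^N\to F$ in some Gaussian coordinates of degrees $q$.
\end{definition}

\begin{theorem}\label{T1}
Every subsequence of $(g^N)$ has a further subsequence that converges to a limit model. Conversely, every limit model is the limit of some normalized sequence.
\end{theorem}
\begin{proof}
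See Section \ref{S:coord}.
\end{proof}

Theorem \ref{T1} concerns only the untrained network. Our main result is that the same limit model governs training. Consider the random ODE
\begin{equation}\label{ODE}
U_t=U_0+\int_0^t\sum_{j=1}^M\pi_j\big(y_j-F_j(U_s)\big)\nabla F_j(U_s)\,ds,\qquad U_0\sim\nu .
\end{equation}
Since $F$ is defined only almost everywhere, a solution should not linger in null sets. We call $(U_t)_{0\le t<\zeta}$ a \emph{regular solution} with \emph{explosion time} $\zeta\in(0,\infty]$ if it satisfies \eqref{ODE} in each coordinate, if $t\mapsto\int_0^tV[F](U_s)\,ds$ maps $[0,\zeta)$ onto $[0,\infty)$, and if the time $\tau_R$ at which this integral equals $R$ satisfies
\begin{equation}\label{regular}
\Prob(U_t\in B,\ t<\tau_R)\le C_R\,\nu(B)\qquad\text{for all $t$ and all Borel sets $B$},
\end{equation}
with $C_R<\infty$ for each $R>0$. In the same way, define $\tau^N_R$ by $\int_0^{\tau^N_R}V[g^N](\theta(s))\,ds=R$. Both $\tau_R$ and $\tau^N_R$ are at most $R$. The symbol $\Rightarrow$ denotes convergence in distribution.

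\begin{theorem}\label{T2}
Let $(F,q)$ be a limit model.
\begin{enumerate}
\item[(i)] Equation \eqref{ODE} has a unique regular solution, which is a function of $U_0$. There is a continuous process $h$ with $h_t=F(U_t)$ for almost every $t<\zeta$, and
\begin{equation}\label{hODE}
dh_t=K(U_t)\,\Pi\,(Y-h_t)\,dt,\qquad h_0=F(U_0),
\end{equation}
where $K_{jl}=\nabla F_j\cdot\nabla F_l$ and $\Pi=\mathrm{diag}(\pi)$.
\item[(ii)] If $g^N$ converges to $(F,q)$, then for every $R>0$
\[
\Big(\tau^N_R,\ h^N_{\cdot\wedge\tau^N_R},\ U^N\big(\theta(\cdot\wedge\tau^N_R)\big)\Big)\Rightarrow\big(\tau_R,\ h_{\cdot\wedge\tau_R},\ U_{\cdot\wedge\tau_R}\big)
\]
in $\R\times D_{\R^M}([0,R])\times D_\R([0,R])^I$. If in addition $\zeta=\infty$ almost surely, then $h^N\Rightarrow h$ in $D_{\R^M}([0,T])$ for every $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections \ref{S:pre}--\ref{S:conv}.
\end{proof}

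Thus, up to explosion, the scaling limits under Assumption \ref{A} are exactly the equations \eqref{ODE}. The limit model does not depend on the labels, on $\pi$ or on the learning rate. For a simple nonlinear example, take $g^N=N^{-1}(C\cdot W)(C'\cdot W')$ with four parameter vectors in $\R^N$. This is a linear network with a bottleneck of width one. The coordinates are $C\cdot W/\sqrt{2N}$ and $C'\cdot W'/\sqrt{2N}$, with $q_1=q_2=2$, and $F=2u_1u_2$. The kernel $K=4(u_1^2+u_2^2)$ is random and changes during training.

It is not necessary to find the coordinates in order to prove that training has a limit. Call jointly Gaussian centered vectors $\theta^1,\dots,\theta^n\in\R^{P_N}$ a \emph{replica family} if $\mathrm{Cov}(\theta^a,\theta^b)=\rho_{ab}\,\mathrm{Id}$, where $\rho$ is a correlation matrix that does not depend on $N$. We say that \emph{the forward pass converges} if $(g^N(\theta^1),\dots,g^N(\theta^n))$ converges in distribution for every replica family.

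\begin{theorem}\label{T3}
Suppose that the forward pass converges. Then, for every $R$, all subsequential limit models give the same law for $(\tau_R,h_{\cdot\wedge\tau_R})$, and $(\tau^N_R,h^N_{\cdot\wedge\tau^N_R})$ converges to this law along the full sequence. If the limits of the forward pass are all Gaussian, then $F$ is affine, $\zeta=\infty$, and \eqref{hODE} is a linear ODE with a constant deterministic matrix.
\end{theorem}
\begin{proof}
See Section \ref{S:forward}.
\end{proof}

We apply these results to a class of architectures whose forward pass need not be Gaussian. A \emph{layered network} is a finite list of instructions, the same for every $N$, which produce vectors in $\R^N$ and scalars. Each instruction takes earlier vectors $v^1,\dots,v^k$ and a list $s$ of earlier scalars, and is of one of the following types.
\begin{enumerate}
\item[(a)] \emph{Activation:} the vector with coordinates $\psi(v^1_i,\dots,v^k_i,s)$, where $\psi$ is smooth and $\psi$ and all its derivatives grow at most polynomially.
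\item[(b)] \emph{Embedding or dense layer:} a parameter vector in $\R^N$, or the vectors $N^{-1/2}Wv^a$, $a\le k$, for a parameter matrix $W\in\R^{N\times N}$.
\item[(c)] \emph{Average:} the scalar $N^{-1}\sum_iv^1_i$.
\item[(d)] \emph{Readout:} the scalars $N^{-1/2}C\cdot v^a$, $a\le k$, for a parameter vector $C$.
\item[(e)] \emph{Attention scores:} the scalars $N^{-1/2}(N^{-1/2}Wv^a)\cdot(N^{-1/2}W'v^b)$, $a,b\le k$, for two different parameter matrices $W,W'$.
\end{enumerate}
Each instruction has its own parameters. The inputs $x^{(j)}$ enter as constants in the functions $\psi$, and $g^N$ consists of $M$ of the scalars. This class contains fully connected, convolutional and residual networks of fixed depth with activations as in (a). It allows finite bottlenecks, layer normalization with a positive regularizer, and softmax attention with finitely many tokens and finitely many heads of dimension $N$.

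\begin{theorem}\label{T4}
Every layered network is normalized, its forward pass converges, and $\zeta=\infty$ almost surely. Consequently $h^N\Rightarrow h$ in $D_{\R^M}([0,T])$ along the full sequence, for every $T$.
\end{theorem}
\begin{proof}
See Section \ref{S:layered}.
\end{proof}

Although the kernel may move, a lower bound on it at initialization is preserved. This gives convergence to a global minimum.

\begin{corollary}\label{C}
Let $\pi_j=1/M$ for all $j$.
\begin{enumerate}
\item[(i)] Suppose that $g^N$ converges to $(F,q)$ and that, for some $\lambda>0$, the matrix $(\nabla g^N_j\cdot\nabla g^N_l)(\theta_0)$ has smallest eigenvalue at least $\lambda$ with probability tending to one. Then almost surely $|h_t-Y|\le e^{-\lambda t/M}|h_0-Y|$ for all $t<\zeta$.
\item[(ii)] The eigenvalue condition holds for every layered network that ends with
\[
g^N_j=N^{-1/2}\,C\cdot\sigma\big(Wx^{(j)}+N^{-1/2}W'v^j\big),
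\]
provided that $\sigma$ is not a polynomial, the $x^{(j)}$ are nonzero and pairwise non-parallel, the vectors $v^j$ do not depend on $C,W,W'$, and $|v^j|^2/N$ is bounded by a constant. For such networks $h_t\to Y$ exponentially fast as $t\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Section \ref{S:global}.
\end{proof}

In (ii), $v^j$ can be the layer-normalized output of a transformer of any fixed depth.

\begin{remark}
The stopping in Theorems \ref{T2} and \ref{T3} is necessary. Let $M=1$, $y_1=-2$, $\theta\in\R^9$ and
\[
g^N(\theta)=\sqrt{|\theta|^2+N^{-2}}-a_N\chi(N|\theta|).
\]
Here $\chi$ is smooth and nonincreasing, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$, while $a_N$ is $1$ for odd $N$ and $0$ for even $N$. The $k$th derivatives of the first term are $O(|\theta|^{1-k})$ for $k\ge1$, and those of the second have second moment $O(N^{2k-9})$. So $g^N$ is normalized, and its forward pass converges to that of $|\theta|$. Under gradient flow $|\theta|$ is nonincreasing, and it decreases at speed at least $1/\sqrt2$ while $|\theta|\ge1/N$. The output is therefore $-a_N+O(1/N)$ for $t\ge\sqrt2|\theta_0|$, and for even $N$ it is always positive. If $\eta_N$ is small enough for \eqref{SGD} to follow the flow, then $h^N_t$ has no limit in distribution for any $t>0$.
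\end{remark}

\begin{remark}
The proofs rely on Gaussian initialization and on smoothness. They do not cover ReLU, nor the non-Gaussian initial laws and $C^2$ activations that \cite{SS} allows for \eqref{single}. They give no rate of convergence. The mean-field and maximal-update regimes have different scalings and are outside the classification.
\end{remark}

\subsection{Literature Review}

The linear limit is the neural tangent kernel of \cite{JGH}; see also \cite{Du,Lee,COB} and, for SGD, \cite{SS}. It was extended in \cite{YL} to the architectures expressible as tensor programs. Criteria for linearity were given in \cite{LZB}, in terms of the Hessian on a ball, and in \cite{ShemUr}, in terms of correlations among derivatives of all orders. These results concern limits with a constant kernel.

The $N^{-1/2}$ normalization is also known to produce other limits. Networks with bottlenecks converge at initialization to deep Gaussian processes \cite{APH}, and their training is studied in \cite{Littwin}. Attention with finitely many heads and $N^{-1/2}$ scores is not Gaussian. The paper \cite{Hron} recovers kernel limits by sending the number of heads to infinity or by changing the scaling, and \cite{SKI} identifies the non-Gaussian limit of one untrained attention layer. Nonlinear training limits under other normalizations are obtained in \cite{MMN,YH,CCM}. Each of these works starts from the structure of the network. We know of no earlier result that determines all possible training limits, or that deduces the existence of a nonlinear training limit from the forward pass.

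Several ideas in the proofs come from other fields. Gaussian polynomials were decomposed into simpler, nearly Gaussian pieces in \cite{Kane,DS}, and their limit laws were characterized in \cite{HMP}. Kallenberg's representation of rotatable arrays \cite{Kal} is related. Theorem \ref{T1} is a version of these results, and we include a short proof that also tracks gradients. The notion of regular solution comes from the theory of flows of Sobolev vector fields \cite{Cruz,AF,ACF}. The uniqueness argument follows \cite{CDL}, and Lemma \ref{major} is an elementary substitute for the dimension-free Lusin--Lipschitz inequality of \cite{ABT}. The Jacobian of gradient descent was used to track the density of the parameters in \cite{Clerico}. For dynamics with injected Langevin noise, \cite{Tsipory} carries kernel bounds from initialization to later times by a change of measure. The time derivatives used in Section \ref{S:forward} are those of the neural tangent hierarchy \cite{HY}.

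\subsection{Organization of Paper}

Section \ref{S:coord} constructs the Gaussian coordinates. Section \ref{S:pre} bounds the density of the SGD iterates and derives their evolution equation. Sections \ref{S:compact} and \ref{S:ident} establish relative compactness and identify the limit points. Section \ref{S:conv} proves uniqueness and completes the proof of Theorem \ref{T2}. The last three sections prove Theorem \ref{T3}, Theorem \ref{T4} and Corollary \ref{C}.

\section{Gaussian Coordinates}\label{S:coord}

We use three standard facts \cite{Janson,NP}. First, on Gaussian polynomials of degree at most $d$, the $L^p$ norms with $1\le p<\infty$ are equivalent, with constants that do not depend on the dimension. We refer to this as hypercontractivity. Second,
\begin{equation}\label{carre}
2\nabla f\cdot\nabla f'=f\,\OU f'+f'\,\OU f-\OU(ff'),\qquad \E[f'\,\OU f]=\E[\nabla f\cdot\nabla f'].
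\end{equation}
Third, the range of $J_n$ on $\R^{P}$ consists of the multiple Wiener integrals $I_n(T)$ of symmetric $n$-tensors. They satisfy $\norm{I_n(T)}^2=n!|T|^2$ and
\begin{equation}\label{product}
I_n(T)I_{n'}(T')=\sum_{r=0}^{n\wedge n'}r!\binom nr\binom{n'}rI_{n+n'-2r}(T\otimes_rT'),
\end{equation}
where $\otimes_r$ contracts $r$ indices and the result is symmetrized.

Write $f^N\rightsquigarrow f$ if the condition \eqref{approx} holds with $L^1$ norms in place of $L^2$ norms.

\begin{lemma}\label{calculus}
Let $U^N$ be Gaussian coordinates and let $p$ be a polynomial.
\begin{enumerate}
\item[(i)] $U^N(\theta_0)\Rightarrow\nu$, with convergence of all moments. For $\mathcal T=\OU$ and $\mathcal T=J_n$ we have $\norm{\mathcal T[p(U^N)]-(\mathcal Tp)(U^N)}\to0$. Moreover $\norm{p(U^N)}_{[4]}\to\norm p_{[4]}$.
\item[(ii)] Let $f^N\to f$ and $f'^N\to f'$ be normalized scalar sequences. Then $J_nf^N\to J_nf$, $\norm f_{[4]}\le\liminf_N\norm{f^N}_{[4]}$, and
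\[
V[f^N]\rightsquigarrow V[f],\qquad \nabla f^N\cdot\nabla f'^N\rightsquigarrow\nabla f\cdot\nabla f' .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $q_i\norm{U^N_i}^2=\E|\nabla U^N_i|^2\to1$, hypercontractivity bounds all moments of $U^N_i$. It also shows that the limit in \eqref{coord} holds in every $L^p$. By \eqref{carre},
\[
q_i\,\E[U^N_i\,p(U^N)]=\E[(\partial_ip)(U^N)]+o(1).
\]
This is the recursion for the moments of $\nu$, so the moments converge, and they determine the limit. The chain rule gives
\[
\OU[p(U^N)]=\sum_iq_iU^N_i(\partial_ip)(U^N)-\sum_{i,l}(\partial_i\partial_lp)(U^N)\,\nabla U^N_i\cdot\nabla U^N_l,
\]
which proves the claim for $\OU$. If $\OU p=np$, it follows that $\norm{(\OU-n)[p(U^N)]}\to0$. The spectrum consists of integers, so $\norm{(1-J_n)[p(U^N)]}\to0$. The claim for $J_n$ follows by linearity. The last claim then holds because $p(U^N)$ has bounded degree.

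(ii) Part (i) and \eqref{approx} give $J_nf^N\to J_nf$, and hence $\norm{J_n(f^N-p(U^N))}\to\norm{J_n(f-p)}$ for every $n$ and $p$. Fatou's lemma gives the bound on $\norm f_{[4]}$. The uniform bound on $\norm{f^N}_{[4]}$ controls the tails in $n$, so
\[
\norm{f^N-p(U^N)}_{[2]}\to\norm{f-p}_{[2]} .
\]
Choose $p,p'$ close to $f,f'$ in $\norm\cdot_{[2]}$. This norm dominates the $L^2$ norms of a function, of its gradient and of its image under $\OU$. Therefore $\nabla f^N\cdot\nabla f'^N$ is eventually close in $L^1$ to $\nabla[p(U^N)]\cdot\nabla[p'(U^N)]$, which is $(\nabla p\cdot\nabla p')(U^N)+o(1)$ by \eqref{coord}. The other terms of $V$ are treated in the same way.
\end{proof}

By part (i), finitely many relations $f^N\rightsquigarrow f$ imply joint convergence in distribution. The next lemma, together with part (ii), proves the first half of Theorem \ref{T1}.

\begin{lemma}\label{structure}
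Let countably many normalized scalar sequences be given. Every subsequence has a further subsequence along which they all converge in the sense of \eqref{approx}, in common Gaussian coordinates.
\end{lemma}
\begin{proof}
Fix a free ultrafilter $\mathcal U$ that contains the given subsequence. Let $\mathbf H_n$ be the space of $L^2$-bounded sequences $(f^N)$ with $f^N=J_nf^N$, with inner product $\lim_{\mathcal U}\E[f^Nf'^N]$ and with null sequences identified with zero. It is an ultraproduct of Hilbert spaces, hence a Hilbert space. By hypercontractivity, multiplication is defined and continuous on elements of bounded degree. For $n\ge1$, let $\mathbf D_n$ be the closed span of the elements $J_n(ab)$ with $a\in\mathbf H_r$, $b\in\mathbf H_{n-r}$ and $0<r<n$. Let $\mathbf G_n$ be the orthogonal complement of $\mathbf D_n$ in $\mathbf H_n$.

\emph{Step 1: gradients.} Let $f=(I_n(T^N))\in\mathbf G_n$ and $0<r<n$. View $T^N$ as a matrix whose rows are indexed by its first $r$ indices. Let $\sigma^N_r$ be its largest singular value, with unit singular vectors $A^N,B^N$. By \eqref{product},
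\[
n!\,\sigma^N_r=\E\big[I_n(T^N)\,I_r(A^N)\,I_{n-r}(B^N)\big],
\]
and this tends to $0$ along $\mathcal U$ because $f\perp\mathbf D_n$. Now let $f'=(I_{n'}(T'^N))\in\mathbf G_{n'}$ with $n'\le n$. Since $|T^N\otimes_rT'^N|\le\sigma^N_r|T'^N|$, the terms of \eqref{product} with $0<r<n$ vanish in the limit. Thus $ff'=J_{n+n'}(ff')+\E[ff']$, and \eqref{carre} gives, in $L^2$ along $\mathcal U$,
\begin{equation}\label{primitive}
\nabla f^N\cdot\nabla f'^N=\tfrac12(n+n'-\OU)(f^Nf'^N)\longrightarrow n\lim_{\mathcal U}\E[f^Nf'^N].
\end{equation}
The limit is zero if $n\neq n'$.

\emph{Step 2: generation.} Give the elements of $\mathbf G_k$ weight $k$. We claim that each element of $\mathbf H_0\oplus\dots\oplus\mathbf H_n$ is a limit of polynomials of weighted degree at most $n$ in elements of $\bigcup_k\mathbf G_k$. This is clear for $n=0$. For the induction step we only need to consider $J_n(ab)$. It differs from $ab$ by an element of degree less than $n$. The induction hypothesis applies to that element, to $a$ and to $b$, and continuity of multiplication proves the claim.

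\emph{Step 3: extraction.} A normalized sequence satisfies $\sup_N\norm{\sum_{n>d}J_nf^N}=O(d^{-2})$. By Step 2, for each given sequence and each $m$, some polynomial in elements of $\bigcup_k\mathbf G_k$ approximates it within $1/m$ along $\mathcal U$. Only countably many elements are used. Apply the Gram--Schmidt procedure to them inside each $\mathbf G_k$, scale the results to have squared norm $1/k$, and choose representatives $(U^N_i)_{i\in I}$. Put $q_i=k$ if $U_i\in\mathbf G_k$.

By \eqref{primitive}, the relations \eqref{coord} hold along $\mathcal U$. For each given sequence we also have polynomials $p_m$ with $\lim_{\mathcal U}\norm{f^N-p_m(U^N)}\le1/m$. These are countably many limits of real sequences, so they all hold along an ordinary subsequence of the given one. By Lemma \ref{calculus}(i), $\norm{p_m-p_{m'}}\le1/m+1/m'$. Hence $p_m$ has a limit $f$ in $L^2(\nu)$, and $f^N\to f$.
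\end{proof}

For the second half of Theorem \ref{T1}, let $\theta\in\R^{N\times N}$ and define
\begin{equation}\label{explicit}
U^N_i=(q_i\,q_i!\,N)^{-1/2}\sum_{l=1}^N\mathrm{He}_{q_i}(\theta_{il})\quad\text{for }i\le N,\qquad U^N_i=0\quad\text{for }i>N .
\end{equation}
These are Gaussian coordinates, by the law of large numbers. Polynomials are dense for $\norm\cdot_{[4]}$, so the following lemma finishes the proof.

\begin{lemma}\label{diagonal}
Let $p_d$ be polynomials with $\norm{p_d-F}_{[4]}\to0$, and let $U^N$ be given by \eqref{explicit}. If $N_d\to\infty$ fast enough, the sequence $p_d(U^{N_d})$ is normalized and converges to $(F,q)$.
\end{lemma}
\begin{proof}
By Lemma \ref{calculus}(i), for all large $N_d$ we have $\norm{p_d(U^{N_d})}_{[4]}\le\norm{p_d}_{[4]}+1$ and $\norm{(p_d-p_e)(U^{N_d})}\le\norm{p_d-p_e}+1/d$ for $e\le d$. Then \eqref{approx} holds with $p=p_e$ and $e$ large.
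\end{proof}

\section{Evolution of the Pre-limit Process}\label{S:pre}

Assumption \ref{A} provides only averages under the initial law. To use them along the path of SGD, we need a Taylor formula that involves only the two endpoints of a step, and a bound on the density of the iterates.

\subsection{A Two-Point Taylor Formula}

\begin{lemma}\label{major}
Let $f$ be a scalar or $\R^M$-valued function on $\R^I$ with $\norm f_{[4]}<\infty$. There is a Borel function $G=G_f:\R^I\to[0,\infty]$ in $L^2(\nu)$ with the following properties. Each of $|f|$, $|\nabla f|$, $|\nabla^2f|$, $|\OU f|$ is at most $G$. Whenever $G(u)$, $G(u')$ and $\delta=|u'-u|$ are finite,
\begin{align}
\max\big(|f(u')-f(u)|,\ |\nabla f(u')-\nabla f(u)|\big)&\le\big(G(u)+G(u')\big)\,\delta,\label{lip}\\
|f(u')-f(u)-\nabla f(u)\cdot(u'-u)|&\le\big(G(u)+G(u')\big)\,\delta^2.\label{taylor}
\end{align}
For a normalized sequence $f^N$, the functions $G_{f^N}^2$ can be chosen uniformly integrable.
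\end{lemma}
\begin{proof}
First let $f$ be a polynomial with $\OU f=nf$. Then $\partial_if$ is zero or an eigenfunction with eigenvalue $n-q_i$, so \eqref{carre} gives $\E|\nabla^kf|^2\le n^k\norm f^2$. Put $\beta=\sqrt{1+n}$ and
\[
A=|f|+\beta^{-1}|\nabla f|+\sum_{k\ge2}\frac{\beta^{-k}|\nabla^kf|}{(k-2)!},\qquad G=2\beta^2A .
\]
Then $\norm G\le10(1+n)\norm f$, and the pointwise bounds hold. If $\beta\delta\le1$, the finite Taylor series at $u$ bounds the three differences in \eqref{lip} and \eqref{taylor} by $\beta\delta A(u)$, $\beta^2\delta A(u)$ and $\beta^2\delta^2A(u)$. If $\beta\delta>1$, the inequalities follow from $|f|\le A$ and $|\nabla f|\le\beta A$ at the two points.

In general, write each $J_nf$ as a series of polynomial eigenfunctions whose norms sum to at most $2\norm{J_nf}$, and add up all the corresponding functions $G$. By the Cauchy--Schwarz inequality, the terms with $n\ge d$ have total norm at most
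\begin{equation}\label{tail}
20\sum_{n\ge d}(1+n)\norm{J_nf}\le C(1+d)^{-1/2}\norm f_{[4]} .
\end{equation}
Where the sum $G$ is finite, the series for $f$, $\nabla f$, $\nabla^2f$ and $\OU f$ converge absolutely. Set $G=\infty$ on the null set where their sums differ from the chosen versions of these functions. The inequalities now follow by summation.

On $\R^{P_N}$ each $J_nf^N$ is itself a polynomial, and its function $G$ is bounded in $L^4$ uniformly in $N$, by hypercontractivity. With \eqref{tail}, this gives uniform integrability.
\end{proof}

From now on let $G=1+|Y|+G_{g^N}$ and $b_j=(y_j-g^N_j)\nabla g^N_j$. Lemma \ref{major} gives
\begin{equation}\label{drift}
|b_j|\le G^2,\qquad|\nabla b_j|\le2G^2,\qquad|b_j(\theta)-b_j(\theta')|\le\big(G(\theta)+G(\theta')\big)^2|\theta-\theta'| .
\end{equation}

\subsection{The Density of the Iterates}

Fix $R$, and write $\tau^N=\tau^N_R$, $V^N=V[g^N]$ and $\kappa=\lfloor\tau^N/\eta\rfloor$. Thus $k\le\kappa$ exactly when $\sum_{i<k}\eta V^N(\theta_i)\le R$.

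\begin{lemma}\label{density}
There are events $\Omega^N$ with $\Prob(\Omega^N)\to1$ and a constant $C_R$, independent of $N$, such that for all $k$ and all Borel $f\ge0$,
\begin{equation}\label{transfer}
\E\big[f(\theta_k);\ \Omega^N,\ k\le\kappa\big]\le C_R\,\E f(\theta_0).
\end{equation}
If $H^N\ge0$ are functions for which $H^N(\theta_0)^2$ is uniformly integrable, then
\begin{equation}\label{sums}
\sum_{k\le\kappa}\eta H^N(\theta_k)^2\ \text{ is tight},\qquad\sum_{k\le\kappa}\eta^2H^N(\theta_k)^4\to0\ \text{ in probability}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\varphi$ be the standard Gaussian density and $T_j(\theta)=\theta+\eta b_j(\theta)$. By \eqref{drift}, $\eta b_j$ is $\frac12$-Lipschitz on the set $\{\eta G^2\le1/8\}$, so $T_j$ is injective there. On this set the symmetric matrix $B=\eta\nabla b_j$ has $|B|\le1/4$, and therefore $\log\det(\mathrm{Id}+B)\ge\mathrm{tr}\,B-|B|^2$. Moreover,
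\[
\theta\cdot b_j-\mathrm{div}\,b_j=(y_j-g^N_j)\,\OU g^N_j+|\nabla g^N_j|^2\le(1+|Y|)V^N .
\]
It follows that on the same set
\begin{equation}\label{onestep}
\log\frac{\varphi(\theta)}{\varphi(T_j\theta)\det\nabla T_j(\theta)}
\le\eta(\theta\cdot b_j-\mathrm{div}\,b_j)+\tfrac12\eta^2|b_j|^2+|B|^2\le(1+|Y|)\eta V^N+5\eta^2G^4 .
\end{equation}

Let $E_k=\{k\le\kappa,\ \sum_{i<k}\eta^2G(\theta_i)^4\le1/64\}$. Condition on the indices $(j_i)$, so that $E_k$ becomes a set of initial points. On $E_k$ we have $\eta G(\theta_i)^2\le1/8$ for all $i<k$. The smooth map $\Psi:\theta_0\mapsto\theta_k$ is therefore injective on $E_k$. Summing \eqref{onestep} gives
\[
\varphi\le C_R\,(\varphi\circ\Psi)\det\nabla\Psi\quad\text{on }E_k,\qquad C_R=e^{(1+|Y|)R+1}.
\]
The change of variables formula yields $\E[f(\theta_k);E_k]\le C_R\E f(\theta_0)$.

The event $E_k$ is empty for $k>R/\eta$. Hence, for $H=H^N$ as in the statement,
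\begin{equation}\label{quartic}
\E\sum_k\mathbf 1_{E_k}\min\big(1,\eta^2H(\theta_k)^4\big)\le C_R(R+\eta)\,\E\big[H(\theta_0)^2\min\big(1,\eta H(\theta_0)^2\big)\big]\to0 .
\end{equation}
Define $\Omega^N=\{\sum_{k\le\kappa}\eta^2G(\theta_k)^4\le1/64\}$. Off $\Omega^N$, let $k\le\kappa$ be the first index at which the partial sum exceeds $1/64$. Then $E_0,\dots,E_k$ all occur, so the sum in \eqref{quartic} with $H=G$ exceeds $1/64$. This proves $\Prob(\Omega^N)\to1$. Since $\Omega^N\cap\{k\le\kappa\}\subset E_k$, we obtain \eqref{transfer}. The two claims in \eqref{sums} follow from \eqref{transfer} and \eqref{quartic} by Markov's inequality.
\end{proof}

In particular, a property that holds with probability tending to one at initialization also holds at any fixed time before $\tau^N$. This is the general form of the statement in \cite{SS} that the empirical measure of the parameters does not move.

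\subsection{The Evolution Equation}

\begin{lemma}\label{evolution}
The variables $r_*=\max_{k\le\kappa}|Y-g^N(\theta_k)|$ are tight. For every normalized scalar sequence $f^N$,
\begin{equation}\label{evol}
f^N\big(\theta(t\wedge\tau^N)\big)=f^N(\theta_0)+\sum_j\pi_j\int_0^{t\wedge\tau^N}(y_j-h^N_{s,j})\,(\nabla g^N_j\cdot\nabla f^N)(\theta(s))\,ds+e^N_t,
\end{equation}
where $\sup_t|e^N_t|\to0$ in probability.
\end{lemma}
\begin{proof}
Let $H=G+G_{f^N}$, $H_k=H(\theta_k)$, $S=\sum_{k\le\kappa}\eta H_k^2$ and $r_k=|Y-g^N(\theta_k)|$. By \eqref{sums}, $S$ is tight. We have $|\theta_{k+1}-\theta_k|\le\eta r_kH_k$, so \eqref{lip} gives
\[
r_{k+1}\le r_k\big(1+\eta H_k(H_k+H_{k+1})\big).
\]
Hence $r_*\le r_0e^{2S}$, which is tight.

Expand each increment $f^N(\theta_{k+1})-f^N(\theta_k)$, $k<\kappa$, by \eqref{taylor}. Since $H_k\le(S/\eta)^{1/2}$ for $k\le\kappa$, the remainders add up to at most
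\[
\sum_{k<\kappa}(H_k+H_{k+1})\,\eta^2r_*^2H_k^2\le2r_*^2S^{3/2}\eta^{1/2},
\]
which tends to $0$ in probability. Split the linear term $\eta(b_{j_k}\cdot\nabla f^N)(\theta_k)$ into its average over $j_k$ and a martingale difference. The resulting local martingale has predictable quadratic variation at most $r_*^2\sum_{k\le\kappa}\eta^2H_k^4$ at the stopping time $\kappa$. This tends to $0$ in probability by \eqref{sums}, and so does the maximum of the local martingale, by Lenglart's inequality. The averages add up to the integral in \eqref{evol}, except for one incomplete step. That step contributes at most $r_*\max_{k\le\kappa}\eta H_k^2$, which tends to $0$ by \eqref{sums}.
\end{proof}

\section{Relative Compactness}\label{S:compact}

In this section and the next, $g^N$ converges to $(F,q)$ in the coordinates $U^N$. Put $X^N_t=U^N(\theta(t\wedge\tau^N))$.

\begin{lemma}\label{tight}
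The laws of $(\tau^N,h^N_{\cdot\wedge\tau^N},X^N)$ are relatively compact, and every limit point has continuous paths.
\end{lemma}
\begin{proof}
The state space is a countable product and $\tau^N\le R$, so it suffices to treat one path coordinate at a time. Each has the form \eqref{evol}, with $f^N=g^N_j$ or $f^N=U^N_i$. The initial value is bounded in $L^2$. With $H$ as in the previous proof and any $B>0$, the increment of the integral term over an interval of length $\delta$ is at most
\[
r_*\Big(B\delta+\sum_{k\le\kappa}\eta H_k^2\mathbf 1_{\{H_k^2>B\}}\Big).
\]
By \eqref{transfer} and uniform integrability, the expectation of the sum on $\Omega^N$ tends to $0$ as $B\to\infty$, uniformly in $N$. Since $r_*$ is tight and $e^N\to0$, the modulus of continuity of the coordinate tends to $0$ in probability as $N\to\infty$ and then $\delta\to0$. This proves both claims.
\end{proof}

\section{Identification of the Limit}\label{S:ident}

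Call $(\tau,X)$ an \emph{$R$-solution} if $X$ is stopped at $\tau$, satisfies \eqref{ODE} on $[0,\tau]$, has $\int_0^\tau V[F](X_s)\,ds=R$, and satisfies \eqref{regular} with $(\tau,X)$ in place of $(\tau_R,U)$.

\begin{lemma}\label{ident}
Let $(\tau,h,X)$ be a limit point in Lemma \ref{tight}. Then $(\tau,X)$ is an $R$-solution, $h_t=F(X_t)$ for almost every $t<\tau$, and \eqref{hODE} holds on $[0,\tau]$ with $X$ in place of $U$.
\end{lemma}
\begin{proof}
Lemma \ref{calculus} gives $X_0\sim\nu$. Let $\psi\ge0$ be a bounded continuous function of finitely many coordinates. By the portmanteau theorem and \eqref{transfer},
\[
\E[\psi(X_t);\,t<\tau]\le\liminf_N\E[\psi(X^N_t);\,t<\tau^N]\le C_R\int\psi\,d\nu .
\]
By regularity of measures and a monotone class argument, this extends to \eqref{regular}.

Now suppose that $f^N\rightsquigarrow f$, and let $\ell$ be an affine function on $\R^M$. We claim that
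\begin{equation}\label{pass}
f^N(\theta_0)\Rightarrow f(X_0),\qquad
\int_0^{\cdot\wedge\tau^N}\ell(h^N_s)f^N(\theta(s))\,ds\Rightarrow\int_0^{\cdot\wedge\tau}\ell(h_s)f(X_s)\,ds,
\end{equation}
jointly for finitely many choices of $(f^N,\ell)$ and jointly with $(\tau^N,h^N_{\cdot\wedge\tau^N},X^N)$. If $f^N=p(U^N)$ and $f=p$, this is the continuous mapping theorem. In general, choose $p$ as in the definition of $\rightsquigarrow$. By \eqref{transfer} and \eqref{regular},
\[
\limsup_N\E\Big[\mathbf 1_{\Omega^N}\int_0^{\tau^N}|f^N-p(U^N)|(\theta(s))\,ds\Big]\le RC_R\epsilon,\qquad
\E\int_0^\tau|f-p|(X_s)\,ds\le RC_R\epsilon .
\]
The factor $\sup_{s\le\tau^N}|\ell(h^N_s)|$ is tight. Letting $\epsilon\to0$ proves \eqref{pass}.

We have $U^N_i\to u_i$, so Lemma \ref{calculus}(ii) gives
\[
g^N\rightsquigarrow F,\qquad V^N\rightsquigarrow V[F],\qquad\nabla g^N_j\cdot\nabla g^N_l\rightsquigarrow K_{jl},\qquad\nabla g^N_j\cdot\nabla U^N_i\rightsquigarrow\partial_iF_j .
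\]
Apply \eqref{pass} to these four relations. The first gives $h_0=F(X_0)$ and $\int_0^{t\wedge\tau}h_s\,ds=\int_0^{t\wedge\tau}F(X_s)\,ds$ for all $t$. The second gives $\int_0^\tau V[F](X_s)\,ds=R$. The third turns \eqref{evol} with $f^N=g^N_l$ into \eqref{hODE}. The fourth turns \eqref{evol} with $f^N=U^N_i$ into the $i$th coordinate of \eqref{ODE}.
\end{proof}

\section{Proof of Convergence}\label{S:conv}

\begin{lemma}\label{unique}
Let $(\tau,X)$ be an $R$-solution and $(\tau',X')$ an $R'$-solution on the same probability space, with $R\le R'$ and $X_0=X'_0$. Then almost surely $\tau\le\tau'$ and $X=X'$ on $[0,\tau]$.
\end{lemma}
\begin{proof}
Let $\bar G=1+|Y|+G_F$. The bounds \eqref{drift} hold for the vector field of \eqref{ODE}, with $\bar G$ in place of $G$. By \eqref{regular}, the function $w(s)=(\bar G(X_s)+\bar G(X'_s))^2$ is almost surely integrable on $[0,\tau\wedge\tau']$. On this interval $|X_t-X'_t|$ is therefore bounded, and
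\[
|X_t-X'_t|\le\int_0^tw(s)\,|X_s-X'_s|\,ds .
\]
Gronwall's lemma gives $X=X'$ on $[0,\tau\wedge\tau']$. The two strictly increasing integrals of $V[F]$ agree on this interval, and so $\tau\le\tau'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Theorem \ref{T1}, some normalized sequence converges to $(F,q)$. Lemmas \ref{tight} and \ref{ident} then give an $R$-solution for each $R$, together with the process $h$. Any two $R$-solutions can be placed on one probability space so that they share their initial point and are conditionally independent given it. By Lemma \ref{unique} they coincide. Thus the $R$-solution is unique and is a function of its initial point. By the same lemma the solutions for $R=1,2,\dots$ extend one another. Their union is the unique regular solution, with $\zeta=\lim_R\tau_R$. This proves (i).

If $g^N$ converges to $(F,q)$, all limit points in Lemma \ref{tight} have the same law, which proves the convergence of the stopped processes. If $\zeta=\infty$, then $\limsup_N\Prob(\tau^N_R\le T)\le\Prob(\tau_R\le T)\to0$ as $R\to\infty$, so the stopping can be removed on $[0,T]$.
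\end{proof}

We record a criterion for the absence of explosion.

\begin{lemma}\label{noexplosion}
Suppose that there is a Borel set $\mathcal X$ with $\nu(\mathcal X)=1$ such that $V[F]$ is bounded on $\{u'\in\mathcal X:|u'-u|\le r\}$ for every $u\in\mathcal X$ and $r<\infty$. Then $\zeta=\infty$ almost surely.
\end{lemma}
\begin{proof}
Let $L_t=\frac12\sum_j\pi_j(y_j-h_{t,j})^2$. By \eqref{ODE} and \eqref{hODE}, $\dot L_t=-|\dot U_t|^2$ for almost every $t$, so $|U_t-U_0|^2\le tL_0$. Almost surely $U_0\in\mathcal X$ and, by \eqref{regular}, $U_t\in\mathcal X$ for almost every $t<\zeta$. If $\zeta$ were finite, then $\int_0^\zeta V[F](U_s)\,ds$ would be finite, contrary to the definition of $\zeta$.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{S:forward}

The argument has two parts. Replicas determine all time derivatives at $t=0$ of the gradient flow for a polynomial truncation of the network. Those flows are analytic in time, and they approximate the flow for $F$.

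Fix $R$, and let $\mathcal Q(F)$ be the law of $(\tau_R,h_{\cdot\wedge\tau_R})$ for the model $(F,q)$. For a polynomial model, the regular solution is the classical gradient flow in finitely many variables. Distances between laws are taken in the Prokhorov metric.

\begin{lemma}\label{continuity}
If $p_d$ are polynomials with $\norm{p_d-F}_{[4]}\to0$, then $\mathcal Q(p_d)\to\mathcal Q(F)$.
\end{lemma}
\begin{proof}
Use the coordinates \eqref{explicit} and $\eta_N=1/N$. For fixed $d$, Theorem \ref{T2} applies to $p_d(U^N)$. We may therefore take $N_d$ in Lemma \ref{diagonal} so large that the law of the stopping time and stopped output of SGD for $p_d(U^{N_d})$ is within $1/d$ of $\mathcal Q(p_d)$. By Theorem \ref{T2} again, these laws converge to $\mathcal Q(F)$.
\end{proof}

\begin{lemma}\label{replica}
For all $n$ and $\epsilon>0$ there are a replica family $(\theta,\theta^1,\dots,\theta^L)$ and constants $c_a$, independent of $N$, such that for every square integrable $f$,
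\[
\Big\lVert J_nf(\theta)-\sum_{a=1}^Lc_af(\theta^a)\Big\rVert\le\epsilon\norm f .
\]
\end{lemma}
\begin{proof}
The point $2^{-n}$ is isolated in the compact set $\{0\}\cup\{2^{-k}:k\ge0\}$. By the Weierstrass theorem, $J_n$ is a limit in operator norm of polynomials in $2^{-\OU}$, uniformly in $N$. By Mehler's formula, $2^{-k\OU}f(\theta)$ is the mean of $f(2^{-k}\theta+\sqrt{1-4^{-k}}\,\xi)$ over an independent standard Gaussian $\xi$. Replacing this mean by an average over $m$ independent copies of $\xi$ causes an $L^2$ error of at most $\norm f/\sqrt m$.
\end{proof}

An \emph{expression} $\mathcal E(f)$ is a function formed from constants and the components of $f$ by finitely many sums, products and applications of $\OU$. By \eqref{carre}, the inner product of the gradients of two expressions is an expression. Write $J_{\le d}=J_0+\dots+J_d$.

\begin{lemma}\label{expressions}
If the forward pass converges, then for each $d$ any finitely many expressions in $J_{\le d}g^N$ converge jointly in distribution along the full sequence.
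\end{lemma}
\begin{proof}
Let $\mathcal A$ be the set of $L^2$-bounded scalar sequences $f^N$ with the following property. For each $\epsilon>0$ there are a replica family $(\theta,\theta^1,\dots,\theta^L)$ and a bounded continuous function $\Psi$ such that
\[
\limsup_N\E\big|f^N(\theta)-\Psi\big(g^N(\theta^1),\dots,g^N(\theta^L)\big)\big|<\epsilon .
\]
Two replica families can be joined along a common member, conditionally independently, and the result is a replica family. Hence $\mathcal A$ is a vector space, and any finitely many of its elements converge jointly in distribution. It contains the constants and, by truncation, the sequences $g^N_j$.

The space $\mathcal A$ is closed under $J_n$: use Lemma \ref{replica} and attach to each $\theta^a$ a family that approximates $f^N(\theta^a)$. In particular, its elements that are polynomials of bounded degree are preserved by $\OU$. They are also closed under products. Indeed, they are bounded in $L^4$, so truncating both factors at a high level changes their product little in $L^1$, uniformly in $N$. The product of the truncated factors is approximated by the product of the truncated functions $\Psi$. Thus $\mathcal A$ contains every expression in $J_{\le d}g^N$.
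\end{proof}

\begin{lemma}\label{affine}
Let $f^N\to f$ be a normalized scalar sequence whose values on every replica family converge to a Gaussian vector, possibly degenerate. Then $f=c+\sum_ia_iu_i$ for some constants $c,a_i$. On a set of full measure,
\[
\big|V[f]^{1/2}(u)-V[f]^{1/2}(u')\big|\le2\norm f_{[4]}\,|u-u'| .
\]
\end{lemma}
\begin{proof}
By Lemmas \ref{calculus}(ii) and \ref{replica}, the law of $J_nf$ is a limit of Gaussian laws, so it is Gaussian. Also, $J_nf$ lies in the $L^2$ closure of the polynomials of degree at most $n$. An element $Z$ of this closure with exact degree $k\ge1$ satisfies $\Prob(|Z|>t)\ge\exp(-Ct^{2/k})$ for large $t$ \cite[Theorem 6.12]{Janson}. Hence $J_nf$ has degree at most one, and $f$ is affine. Then $|\nabla f|$ is constant, $\OU f=\sum_iq_ia_iu_i$, and $\sum_iq_i^3a_i^2\le\norm f_{[4]}^2$. The series for $f$ and $\OU f$ converge almost everywhere, and there the Cauchy--Schwarz inequality gives the stated bound.
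\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $(F,q)$ be the limit of $g^N$ along some subsequence, and fix $d$. Choose polynomials $p_m=J_{\le d}p_m$ that converge to $J_{\le d}F$ in $L^2$. Let $U^m_t$ be the gradient flow for $p_m$ started at $U_0\sim\nu$, and put
\[
w_m(t)=\big(p_m(U^m_t),\ V[p_m](U^m_t)\big),\qquad0\le t\le R .
\]

\emph{Step 1: $w_m$ has an analytic limit.} The tensors $\nabla^kp_m(U_0)$ and $\nabla^k\OU p_m(U_0)$, $k\le d$, are Cauchy in $L^2$ for the norm $|\cdot|$, because $\E|\nabla^kp|^2\le d^k\norm p^2$ whenever $p=J_{\le d}p$. They are the Taylor coefficients of $v\mapsto p_m(U_0+v)$ and $v\mapsto\OU p_m(U_0+v)$ on $\ell^2(I)$. For any square-summable coefficients of order at most $d$, the gradient flow of the loss is an ODE on $\ell^2(I)$ whose vector field is a finite sum of bounded multilinear terms. Its solution from $v=0$ is global, since $|v_t|^2\le tL_0$ with $L_0$ the initial loss. The solution is real analytic in $t$ and depends continuously on the coefficients, together with all its time derivatives. So $w_m$ converges in probability in $C^\infty([0,R])$ to a random real analytic function $w$.

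\emph{Step 2: the law of $w$ does not depend on the subsequence or on $(F,q)$.} Along the flow for a polynomial model $p$, the time derivative of a function $\psi$ is $\sum_j\pi_j(y_j-p_j)\nabla p_j\cdot\nabla\psi$. Hence each component of each derivative $w_m^{(n)}(0)$ equals $\mathcal E(p_m)(U_0)$, for an expression $\mathcal E$ that does not depend on the model. By hypercontractivity, $\mathcal E$ is Lipschitz in $L^2$ on bounded sets of polynomials of degree at most $d$, uniformly in the dimension. The polynomial $p_m(U^N)$ has degree at most $d$, and Lemma \ref{calculus} gives, along the subsequence,
\[
\norm{\mathcal E(p_m(U^N))-\mathcal E(p_m)(U^N)}\to0,\qquad\lim_m\limsup_N\norm{J_{\le d}g^N-p_m(U^N)}=0 .
\]
It follows that the joint law of $(w^{(n)}(0))_{n\ge0}$ is the limit law of the corresponding expressions in $J_{\le d}g^N$. By Lemma \ref{expressions}, this law is the same for all subsequences. Two random analytic functions whose derivatives at $0$ have the same joint law can be coupled so that these derivatives agree, and then the functions agree. This proves the claim.

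\emph{Step 3: removing the truncation.} Since $V\ge1$, the stopping time and the stopped output are continuous functions of $w_m$. So $\mathcal Q(p_m)$ converges as $m\to\infty$ to a law $\mathcal Q_d$ that does not depend on $(F,q)$. For each $d$, choose a polynomial $\tilde p_d$ with $\norm{\tilde p_d-J_{\le d}F}_{[4]}\le1/d$ and with $\mathcal Q(\tilde p_d)$ within $1/d$ of $\mathcal Q_d$. Lemma \ref{continuity} gives $\mathcal Q(F)=\lim_d\mathcal Q_d$. Thus all subsequential limit models give the same law, and Theorems \ref{T1} and \ref{T2} imply convergence along the full sequence.

In the Gaussian case, Lemma \ref{affine} shows that $F$ is affine, so $K$ is constant. The same lemma verifies the hypothesis of Lemma \ref{noexplosion}.
\end{proof}

\section{Proof of Theorem \ref{T4}}\label{S:layered}

Let $s_1,\dots,s_m$ be the scalars of the network, in the order in which they are produced. Define the \emph{frozen network} by replacing $s_a$ with a free variable $z_a$ wherever it is an argument of an instruction (a). The $a$th scalar of the frozen network is a smooth function $\Phi^N_a(z;\theta)$, $z\in\R^m$, which depends on $z$ only through $z_1,\dots,z_{a-1}$. The original network is recovered from
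\begin{equation}\label{recursion}
s_a=\Phi^N_a(s_1,\dots,s_{a-1};\theta).
\end{equation}

\emph{Step 1: moment bounds.} Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors in $\R^{P_N}$, independent of $\theta_0$. Then $\E|\nabla^kf|^2=\E|\partial_{\xi_1}\cdots\partial_{\xi_k}f|^2$. We claim that for each scalar and each coordinate of each vector, all derivatives in distinct directions $\xi_l$, including order zero, have all moments bounded uniformly in $N$ and in the coordinate.

We use induction over the instructions. For (a) and (c), the claim follows from the chain rule and the H\"older and Minkowski inequalities. It is immediate for a parameter vector. For dense layers, (d) and (e), the Leibniz rule gives finitely many terms of the same form as the instruction. In each term the vectors are replaced by their derivatives, and a parameter block may be replaced by the corresponding block of some $\xi_l$. These blocks are independent of the earlier vectors and their derivatives. Given the latter, each term is a Gaussian polynomial of degree one or two, with second moment $|v|^2/N$ or $|v|^2|v'|^2/N^2$ for some earlier derivatives $v,v'$. Hypercontractivity completes the induction.

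So $g^N$ is normalized. The same induction shows that every derivative $\partial_z^\alpha\Phi^N_a(z;\cdot)$ is normalized, with bounds that are uniform for $z$ in bounded sets.

\emph{Step 2: the frozen network is asymptotically Gaussian.} Evaluate the frozen network at finitely many points $z$ and on a replica family. Its vectors are produced by (a) and (b) alone. We show, by the usual induction \cite{Yang}, that the joint empirical distribution of their $N$ coordinates converges in probability to a deterministic law. By Step 1, this implies convergence of the averages of continuous functions of polynomial growth. For (a) the induction step is the continuous mapping theorem. For (b), given the earlier vectors, the new coordinates are Gaussian and i.i.d.\ over $i$. Their covariances are $\rho_{cc'}$ or $\rho_{cc'}\,v\cdot v'/N$, where $c,c'$ label the replicas, and these converge to constants. The conditional law of large numbers completes the induction.

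The scalars of type (c) therefore converge to constants. The frozen vectors do not depend on the parameters of the instructions (d) and (e). Given all the vectors, the outputs of different instructions of these types are independent. Those of type (d) are centered Gaussian. Those of type (e) are $N^{-1/2}$ times a sum of $N$ centered i.i.d.\ vectors, whose entries are products of two independent Gaussians. The conditional covariances converge to constants and the conditional fourth moments are tight. By the central limit theorem, the values of the $\Phi^N_a$ converge jointly to a Gaussian vector.

\emph{Step 3: the forward pass converges.} By Step 1 and the Sobolev embedding in the variable $z$, the random fields $\Phi^N_a(\cdot\,;\theta^c)$ are tight for locally uniform convergence. By Step 2 they converge jointly in distribution. The solution of \eqref{recursion} is a continuous function of these fields, so the forward pass converges.

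\emph{Step 4: there is no explosion.} Apply Lemma \ref{structure} to the components of $g^N$ and to the sequences $\partial_z^\alpha\Phi^N_a(z;\cdot)$, for $z\in\mathbb Q^m$ and multi-indices of order at most $2$. Call the limits $F$ and $\Phi_{a,\alpha,z}$. By Step 2 and Lemma \ref{affine}, $\Phi_{a,0,z}$ is affine. By Step 1, derivatives in $z$ are approximated in $L^2$ by difference quotients at rational points, uniformly in $N$. The affine functions form a closed subspace of $L^2(\nu)$, so every $\Phi_{a,\alpha,z}$ is affine. For $B\in\mathbb N$ put
\[
\Lambda^N_B=\sup V\big[\partial_z^\alpha\Phi^N_a(z;\cdot)\big]^{1/2},\qquad\Lambda_B=\sup V[\Phi_{a,\alpha,z}]^{1/2},
\]
with suprema over $a$, over $\alpha$ of order at most $2$, and over $z\in\mathbb Q^m\cap[-B,B]^m$.

The Sobolev embedding holds for Euclidean-valued functions with a constant that does not depend on the target dimension. By Step 1, the functions of $z$ in the first supremum therefore have tight maxima and tight Lipschitz constants on the cube. So $\Lambda^N_B$ is approximated in probability by maxima over finite sets, uniformly in $N$. With Lemma \ref{calculus}(ii), this shows that each $\Lambda_B$ is finite almost everywhere and that
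\begin{equation}\label{joint}
\big(V[g^N],(\Lambda^N_B)_{B\in\mathbb N}\big)\Rightarrow\big(V[F],(\Lambda_B)_{B\in\mathbb N}\big).
\end{equation}
The Lipschitz bound of Lemma \ref{affine} uses only that $f$ is affine, and $\norm{\Phi_{a,\alpha,z}}_{[4]}$ is bounded on each cube. Hence, on one set of full measure, each $\Lambda_B$ is Lipschitz with respect to $|u-u'|$.

Next we bound $V[g^N]$ in terms of the $\Lambda^N_B$. Differentiating \eqref{recursion} gives
\begin{align*}
\nabla s_a&=\nabla\Phi^N_a+\sum_{b<a}\partial_{z_b}\Phi^N_a\,\nabla s_b,\\
\OU s_a&=\OU\Phi^N_a+\sum_{b<a}\big(\partial_{z_b}\Phi^N_a\,\OU s_b-2\nabla\partial_{z_b}\Phi^N_a\cdot\nabla s_b\big)-\sum_{b,b'<a}\partial_{z_b}\partial_{z_{b'}}\Phi^N_a\,\nabla s_b\cdot\nabla s_{b'},
\end{align*}
where $\nabla$ and $\OU$ act on $\Phi^N_a$ at fixed $z$, and then $z=s$. Given positive integers $(c_B)_{B\in\mathbb N}$, set $B_0=1$ and $B_a=B_{a-1}+c_{B_{a-1}}$. Suppose that $\Lambda^N_{B_a}<c_{B_a}$ for $a=0,\dots,m$. Induction in \eqref{recursion} gives $|s_a|\le B_a$ for every $a$. The two formulas then give $V[g^N]\le Q(c_{B_m})$, where $Q$ is a polynomial that depends only on $m$ and $M$.

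The event that these finitely many strict inequalities hold while $V[g^N]>Q(c_{B_m})$ is thus empty, and it is described by an open condition. By \eqref{joint}, the corresponding event for $V[F]$ and $(\Lambda_B)$ is $\nu$-null. There are only countably many such events. Remove all of them from the set on which the $\Lambda_B$ are finite and Lipschitz, and call the result $\mathcal X$. On a set $\{u'\in\mathcal X:|u'-u|\le r\}$ with $u\in\mathcal X$, each $\Lambda_B$ is less than some integer $c_B$, so $V[F]$ is bounded there. Lemma \ref{noexplosion} gives $\zeta=\infty$.

By Step 3 and Theorem \ref{T3}, the law of $\tau_R$ is the same for all subsequential limit models, so none of them explodes. The stopping is then removed as in the proof of Theorem \ref{T2}. \qed

\section{Proof of Corollary \ref{C}}\label{S:global}

(i) By Lemma \ref{calculus}, the matrices $(\nabla g^N_j\cdot\nabla g^N_l)(\theta_0)$ converge in distribution to $K(U_0)$. Hence $K\succeq\lambda\,\mathrm{Id}$ almost everywhere. By \eqref{regular}, almost surely $K(U_t)\succeq\lambda\,\mathrm{Id}$ for almost every $t<\zeta$. Equation \eqref{hODE} then gives
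\[
\frac{d}{dt}|Y-h_t|^2\le-\frac{2\lambda}M|Y-h_t|^2 .
\]

(ii) Keeping only the derivatives in $C$ shows that the kernel at initialization dominates the matrix with entries $N^{-1}\sum_i\sigma(Z_{ij})\sigma(Z_{il})$, where $Z_{ij}=(Wx^{(j)}+N^{-1/2}W'v^j)_i$. Given the $v^j$, the rows of $Z$ are i.i.d.\ centered Gaussian vectors with covariance $x^{(j)}\cdot x^{(l)}+\Sigma_{jl}$. Here $\Sigma_{jl}=v^j\cdot v^l/N$, and $\Sigma$ lies in a fixed compact set of positive semidefinite matrices. By Chebyshev's inequality, the empirical matrix differs from its conditional mean $\Gamma(\Sigma)$ by a quantity that tends to $0$ in probability. Since $\Gamma$ is continuous, it suffices to show that $\Gamma(\Sigma)$ is positive definite for every positive semidefinite $\Sigma$.

As in \cite{SS}, this follows from the linear independence of ridge functions \cite{Ito}, whose proof is short in the smooth case. Write $\Sigma_{jl}=\beta_j\cdot\beta_l$ and $a_j=(x^{(j)},\beta_j)$. The vectors $a_j$ are nonzero and pairwise non-parallel. If $c^\top\Gamma(\Sigma)c=0$, then $\sum_lc_l\sigma(a_l\cdot w)=0$ for all $w$. Fix $j$. For each $l\ne j$, differentiate this identity in a direction that is orthogonal to $a_l$ but not to $a_j$. This leaves $c_j\sigma^{(M-1)}\equiv0$, and so $c_j=0$ because $\sigma$ is not a polynomial. Thus the eigenvalue condition holds. Theorem \ref{T4} gives $\zeta=\infty$, and part (i) completes the proof. \qed

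\end{document}
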